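\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\ckf}{\mathcal{K}_\infty^{\mathrm{FxT}}}
\newcommand{\ckp}{\mathcal{K}_\infty^{P}}
\newcommand{\cki}{\mathcal{K}_\infty^{-P}}
\newcommand{\klfx}{\mathcal{KL}_{\mathrm{FxT}}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Lyapunov-Based Small-Gain Theorem for Fixed-Time ISS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the small-gain theorem of Tang, Krstic, and Poveda for fixed-time input-to-state stability (FxT-ISS). The theorem concerns two interconnected subsystems with continuous vector fields, each having a locally Lipschitz FxT-ISS Lyapunov function. Our proof adds up the times that the two Lyapunov functions need to reach zero, and it uses no auxiliary lemmas. It also dispenses with the power-type structure previously imposed on the gains: any two class-$\ck_\infty$ gains whose composition lies strictly below the identity are allowed. The settling time of the interconnection is at most the sum of the settling-time estimates given by the two decay rates, and no smaller bound holds in terms of these rates alone.
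\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
A fixed-time stable system reaches its equilibrium before a deadline that is the same for all initial states \cite{andrieu,polyakov}. Fixed-time input-to-state stability (FxT-ISS) extends this property to systems with disturbances \cite{lopez}. For modular design, one needs to know that FxT-ISS survives feedback interconnection, and what the new deadline is. Tang, Krstic, and Poveda \cite{tkp} settled the first question under a small-gain condition on gains of power type. The goal of this paper is to prove their theorem by an elementary argument, which also answers the second question.

\subsection{Literature Review}
The nonlinear small-gain theorem is due to Jiang, Teel, and Praly \cite{jtp}. Its Lyapunov form, in which rescaled Lyapunov functions of the subsystems are combined by a maximum, is due to Jiang, Mareels, and Wang \cite{jmw}. See \cite{drw} for networks and \cite{survey} for a recent survey. Trajectory-based versions for finite-time and fixed-time ISS appear in \cite{hong,zimenko}, and a discrete-time fixed-time version, with further restrictions on the gains, appears in \cite{rubaiyat}.

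The Lyapunov approach meets an obstacle in the finite-time setting, because rescaling a Lyapunov function can destroy the power-law form of its decay rate. Li, Liu, and Jiang \cite{llj} overcame it by raising the rescaled functions to a large power. The works closest to ours are \cite{tkp} and its input-free precursor \cite{tkp0}, which adapt this technique to fixed time. They require each gain to be majorized by a finite sum of powers or by the inverse of one. The proof in \cite{tkp} uses eight lemmas to show that rescaling and taking a maximum preserve a two-power decay rate. It then differentiates a maximum of four functions, case by case. We are not aware of an earlier proof that avoids this rescaling analysis.

\subsection{Contributions}
We consider two subsystems under the Lyapunov assumption of \cite{tkp}, restated below as Assumption~\ref{as}.
\begin{enumerate}
\item We prove \cite[Thm.~1]{tkp} without computing a decay rate for any rescaled function. The proof takes one integration and one continuity argument. It applies to all class-$\ck_\infty$ gains that satisfy the small-gain condition (Theorem~\ref{main}).
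\item The same proof bounds the settling time by $T_1+T_2$, where $T_i$ is the estimate given by the decay rate of subsystem $i$. A relation of this kind was asked for in \cite[Remark~2]{tkp}. The bound is the best one that depends only on the two rates (Proposition~\ref{sharp}).
\item For gains of the type allowed in \cite{tkp}, we also obtain a locally Lipschitz FxT-ISS Lyapunov function for the interconnection (Proposition~\ref{lyap}). This recovers a by-product of the original proof.
\end{enumerate}

Section~\ref{pre} collects the definitions. Section~\ref{res} contains the complete proof and an example. Section~\ref{comp} proves the two propositions, which the theorem does not rely on, and Section~\ref{con} concludes.

\section{PRELIMINARIES}\label{pre}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $|u|_\infty$ is the essential supremum of $|u(t)|$ over $t\ge0$. The class $\ck$ consists of the continuous, strictly increasing functions $\alpha:\re_{\ge0}\to\re_{\ge0}$ with $\alpha(0)=0$, and $\ck_\infty$ consists of its unbounded members. Following \cite{tkp}, we use three subclasses of $\ck_\infty$:
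\begin{itemize}
\item $\ckf$: the functions $as^p+bs^q$ with $a,b>0$ and $0<p<1<q$;
\item $\ckp$: the members of $\ck_\infty$ that are finite linear combinations of positive powers of $s$ and have positive derivative on $(0,\infty)$;
\item $\cki$: the inverses of members of $\ckp$.
\end{itemize}
A continuous $\beta:\re_{\ge0}\times\re_{\ge0}\to\re_{\ge0}$ belongs to $\klfx$ if $\beta(\cdot,0)\in\ck$, each $\beta(r,\cdot)$ is non-increasing, and $\beta(r,t)=0$ for $t\ge T(r)$. Here the \emph{settling time function} $T:\re_{\ge0}\to\re_{\ge0}$ must be continuous and bounded, with $T(0)=0$.

\subsection{Fixed-Time Input-to-State Stability}
Let $f$ be continuous with $f(0,0)=0$, and consider
\begin{equation}\label{gen}
\dot x=f(x,u),
\end{equation}
with measurable, essentially bounded inputs. Solutions are locally absolutely continuous and satisfy \eqref{gen} almost everywhere. They need not be unique.

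\begin{definition}
The origin of \eqref{gen} is \emph{FxT-ISS} if there are $\beta\in\klfx$ and $\varrho\in\ck$ such that, for every input, every maximal solution is defined for all $t\ge0$ and obeys
\[
|x(t)|\le\beta(|x(0)|,t)+\varrho(|u|_\infty).
\]
\end{definition}

For a locally Lipschitz function $V$, write
\[
\dot V(x,u):=\limsup_{h\to0^+}\frac{V(x+hf(x,u))-V(x)}{h}.
\]
Along a solution, $V(x(t))$ is locally absolutely continuous. Its derivative equals $\dot V(x(t),u(t))$ for almost every $t$, because $x(t+h)=x(t)+hf(x(t),u(t))+o(h)$ for almost every $t$.

\section{THE FXT-ISS SMALL-GAIN THEOREM}\label{res}
\subsection{Main Result}
Let $x=(x_1,x_2)$ and $u=(u_1,u_2)$, where $x_i\in\re^{n_i}$ and $u_i\in\re^{m_i}$. We study
\begin{equation}\label{sys}
\dot x_1=f_1(x_1,x_2,u_1),\qquad \dot x_2=f_2(x_1,x_2,u_2),
\end{equation}
where each $f_i$ is continuous and vanishes at the origin.

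\begin{assumption}\label{as}
For $i=1,2$, there are a locally Lipschitz $V_i:\re^{n_i}\to\re_{\ge0}$, functions $\ua_i,\oa_i,\gamma_i,\chi_i\in\ck_\infty$, and a rate $\Psi_i\in\ckf$ such that, for all $x$ and $u_i$,
\[
\ua_i(|x_i|)\le V_i(x_i)\le\oa_i(|x_i|)
\]
and
\begin{multline}\label{imp}
V_i(x_i)\ge\max\{\gamma_i(V_{3-i}(x_{3-i})),\,\chi_i(|u_i|)\}\\
\implies \dot V_i(x,u_i)\le-\Psi_i(V_i(x_i)).
\end{multline}
\end{assumption}

The time in which $\dot v=-\Psi_i(v)$ brings $v$ from $s$ to zero, and its supremum over $s$, are
\[
\tau_i(s):=\int_0^s\frac{dr}{\Psi_i(r)},\qquad T_i:=\int_0^\infty\frac{dr}{\Psi_i(r)}.
\]
If $\Psi_i(s)=as^p+bs^q$, splitting the integral at $1$ gives $T_i\le\frac{1}{a(1-p)}+\frac{1}{b(q-1)}<\infty$. In particular, $\tau_i\in\ck$.

\begin{thm}[FxT-ISS Small-Gain Theorem]\label{main}
Suppose that Assumption~\ref{as} holds and that
\begin{equation}\label{sg}
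\gamma_1\circ\gamma_2(s)<s,\qquad\forall\,s>0.
\end{equation}
Then the origin of \eqref{sys} is FxT-ISS, with a settling time function bounded by $T_1+T_2$.
\end{thm}

\begin{proof}
\emph{Step 1: Definitions.} Let $\sigma_1(s):=s$ and $\sigma_2:=\frac12(\gamma_2+\gamma_1^{-1})$. Both belong to $\ck_\infty$. By \eqref{sg}, $\gamma_2<\sigma_2<\gamma_1^{-1}$ on $(0,\infty)$, that is,
\begin{equation}\label{path}
\gamma_i(\sigma_{3-i}(s))<\sigma_i(s),\qquad s>0,\quad i=1,2.
\end{equation}
Define $\chi:=\max_i\sigma_i^{-1}\circ\chi_i$ and
\begin{align*}
W(x)&:=\max_i\sigma_i^{-1}(V_i(x_i)),\\
\Theta(s)&:=\tau_1(\sigma_1(s))+\tau_2(\sigma_2(s)).
\end{align*}
The function $\Theta$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,T_1+T_2)$. The function $W$ is continuous, and $\ua(|x|)\le W(x)\le\oa(|x|)$ with the class-$\ck_\infty$ functions $\ua(s):=\min_i\sigma_i^{-1}(\ua_i(s/\sqrt2))$ and $\oa:=\max_i\sigma_i^{-1}\circ\oa_i$.

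\smallskip
\emph{Step 2: Decrease at unit rate.} Along a maximal solution, write $v_i(t):=V_i(x_i(t))$ and $w(t):=W(x(t))$. We claim that
\begin{equation}\label{key}
w(t)>\chi(|u|_\infty)\implies\Theta(w(t))+t\le\Theta(w(0)).
\end{equation}
Fix $t$ with $w(t)>\chi(|u|_\infty)$. By continuity, there is a smallest $t_0\in[0,t]$ with
\[
\Theta(w(t_0))+t_0\ge\Theta(w(t))+t.
\]
The claim follows if $t_0=0$, so suppose that $t_0>0$.

Since $t_0\le t$, we have $w(t_0)\ge w(t)>\chi(|u|_\infty)$. Choose $i$ with $v_i(t_0)=\sigma_i(w(t_0))$. The other index satisfies $v_{3-i}(t_0)\le\sigma_{3-i}(w(t_0))$. Hence \eqref{path} and the definition of $\chi$ give
\[
v_i>\max\{\gamma_i(v_{3-i}),\,\chi_i(|u|_\infty)\}
\]
at $t_0$, and by continuity on an interval $[t_1,t_0]$ with $0\le t_1<t_0$. There $v_i$ is positive, and \eqref{imp} gives $\frac{d}{dt}\tau_i(v_i)\le-1$ almost everywhere. Integrating, and using $\sigma_i(w(t_1))\ge v_i(t_1)$, we obtain
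\[
\tau_i(\sigma_i(w(t_1)))\ge\tau_i(\sigma_i(w(t_0)))+t_0-t_1.
\]
In particular $w(t_1)>w(t_0)$, so the other summand of $\Theta(w)$ is also larger at $t_1$ than at $t_0$. Adding the two summands yields
\[
\Theta(w(t_1))+t_1\ge\Theta(w(t_0))+t_0,
\]
which contradicts the minimality of $t_0$. This proves \eqref{key}.

\smallskip
\emph{Step 3: The estimate.} Let $T:=\Theta\circ\oa$, $\varrho:=\ua^{-1}\circ\chi$, and
\[
\beta(r,t):=\ua^{-1}\circ\Theta^{-1}\big(\max\{T(r)-t,\,0\}\big).
\]
Then $\varrho\in\ck$, and $T$ is continuous with $T(0)=0$ and $T<T_1+T_2$. The function $\beta$ is continuous, is non-increasing in $t$, vanishes for $t\ge T(r)$, and has $\beta(\cdot,0)=\ua^{-1}\circ\oa\in\ck$. Thus $\beta\in\klfx$. By \eqref{key} and the bounds on $W$,
\[
|x(t)|\le\max\{\beta(|x(0)|,t),\,\varrho(|u|_\infty)\}
\]
wherever the solution is defined. The solution is therefore bounded, so it is defined for all $t\ge0$.
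\end{proof}

\begin{remark}\label{implies}
Theorem~1 of \cite{tkp} derives FxT-ISS from Assumption~\ref{as} and the existence of $\hat\gamma_i\in\ckp\cup\cki$ with $\hat\gamma_i\ge\gamma_i$ and $\hat\gamma_1\circ\hat\gamma_2(s)<s$ for $s>0$. Since $\gamma_1\circ\gamma_2\le\hat\gamma_1\circ\hat\gamma_2$, those hypotheses imply \eqref{sg}. Hence Theorem~\ref{main} contains that result in full.
\end{remark}

The function $W$, with a scaling placed between the two gains, is the classical construction of \cite{jmw}. Measuring a Lyapunov function by its time to reach zero is standard in finite-time stability \cite{bhat,polyakov}, and arguing at an extremal time is standard for differential inequalities. The ingredient that we add is the sum $\Theta$. Both of its summands are increasing functions of the same quantity $W$, so when one falls at unit rate, the other cannot rise. The gains only reparametrize these summands and leave their ranges $[0,T_i)$ unchanged. This is why neither the growth nor the smoothness of the gains matters.

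\begin{remark}
The proof uses only that each $\Psi_i$ is continuous and positive on $(0,\infty)$ with $T_i<\infty$. It also applies to $N$ subsystems, with $\max_{j\ne i}\gamma_{ij}(V_j(x_j))$ as the coupling term in \eqref{imp}, whenever there are $\sigma_1,\dots,\sigma_N\in\ck_\infty$ with $\gamma_{ij}\circ\sigma_j<\sigma_i$ on $(0,\infty)$ for all $j\ne i$. One takes $\Theta=\sum_i\tau_i\circ\sigma_i$ and replaces $\sqrt2$ by $\sqrt N$, which gives the bound $T_1+\dots+T_N$. For $\gamma_{ij}\in\ck_\infty\cup\{0\}$, such $\sigma_i$ exist if the composition of the gains along every cycle is strictly below the identity on $(0,\infty)$ \cite[Thm.~5.2]{drw}.
\end{remark}

\subsection{A Second-Order Example}
Let $\gamma_1(s)=e^s-1$, $\gamma_2(s)=\frac12\ln(1+s)$, and $\Psi(s)=s^{1/2}+s^{3/2}$. With $\psi(s):=\sgn(s)\Psi(|s|)$, consider the scalar subsystems
\[
\dot x_i=-\psi\big(3x_i-\gamma_i(|x_{3-i}|)-u_i\big),\qquad i=1,2.
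\]
If $|x_i|\ge\max\{\gamma_i(|x_{3-i}|),|u_i|\}$, the argument of $\psi$ has the sign of $x_i$ and modulus at least $|x_i|$. So Assumption~\ref{as} holds with $V_i=|x_i|$, $\chi_i(s)=s$, and $\Psi_i=\Psi$. Here $\tau_i(s)=2\arctan\sqrt s$ and $\gamma_1\circ\gamma_2(s)=\sqrt{1+s}-1<s$ for $s>0$. By Theorem~\ref{main}, the origin is FxT-ISS with settling time at most $2\pi$. These gains are not covered by \cite[Thm.~1]{tkp}, because members of $\ckp\cup\cki$ grow at most polynomially and cannot majorize $\gamma_1$.

\section{SHARPNESS AND LYAPUNOV FUNCTIONS}\label{comp}
\subsection{Sharpness of the Settling-Time Bound}
For a particular pair of gains, the bound $T_1+T_2$ may be conservative. It is nevertheless optimal among bounds that depend only on the rates, because one subsystem can be made to wait for the other.

\begin{prop}\label{sharp}
Let $\Psi_1,\Psi_2\in\ckf$ and $0<T^*<T_1+T_2$. There is a system \eqref{sys} that satisfies Assumption~\ref{as} and \eqref{sg}, with these rates and with linear gains, and that has a solution with $u=0$ and $x(T^*)\ne0$.
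\end{prop}

\begin{proof}
Let $R>1$ and $\kappa:=2R^2$, and consider
\begin{align*}
\dot x_1&=-\sgn(x_1)\Psi_1(|x_1|),\qquad \dot x_2=-\sgn(x_2)\Psi_2(\mu(x)),\\
\mu(x)&:=\max\big\{0,\min\{|x_2|,\,2|x_2|-\kappa|x_1|\}\big\}.
\end{align*}
The vector field is continuous because $0\le\mu(x)\le|x_2|$. If $|x_2|\ge\kappa|x_1|$, then $\mu(x)=|x_2|$. Hence Assumption~\ref{as} and \eqref{sg} hold with $V_i=|x_i|$, $\gamma_1(s)=s/(2\kappa)$, $\gamma_2(s)=\kappa s$, and any $\chi_i\in\ck_\infty$.

Start from $x(0)=(R,R)$. Up to the time $t_R:=\tau_1(R)-\tau_1(1/R)$, we have $\kappa x_1\ge2R\ge2|x_2|$, so $\mu=0$ and $x_2=R$. Afterwards, $\dot x_2\ge-\Psi_2(x_2)$ as long as $x_2>0$. Therefore $x_2(t)>0$ for all $t<t_R+\tau_2(R)$. This time tends to $T_1+T_2$ as $R\to\infty$, so it exceeds $T^*$ for large $R$.
\end{proof}

\subsection{A Lyapunov Function for Power-Type Gains}
The proof in \cite{tkp} also produces a Lyapunov function for \eqref{sys}, although the theorem there does not state this. We now obtain one from \eqref{key}. Under the hypotheses recalled in Remark~\ref{implies}, Assumption~\ref{as} remains valid with $\hat\gamma_i$ in place of $\gamma_i$, so it suffices to treat gains in $\ckp\cup\cki$. We borrow the large exponent from \cite{llj,tkp}, and the rate that integrates to a tangent from \cite{parsegov}.

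\begin{prop}\label{lyap}
In Theorem~\ref{main}, suppose also that $\gamma_1,\gamma_2\in\ckp\cup\cki$. Let $\omega:=\pi/(2T_1+2T_2)$ and $g(s):=\tan(\omega\Theta(s))$. For all sufficiently large $k>1$, the function $V(x):=g(W(x))^k$ is a FxT-ISS Lyapunov function for \eqref{sys}. That is, it is locally Lipschitz, it lies between two class-$\ck_\infty$ functions of $|x|$, and
\[
\dot V(x,u)\le-k\omega\big(V(x)^{1-1/k}+V(x)^{1+1/k}\big)
\]
whenever $V(x)\ge g(2\chi(|u|))^k$.
\end{prop}

\begin{proof}
The two-sided bound holds because $g\in\ck_\infty$.

Say that $\alpha\in\ck$ has \emph{order} $a>0$ if it has a continuous positive derivative on $(0,\infty)$ and $s^{1-a}\alpha'(s)$ has a finite positive limit as $s\to0^+$. Then so does $s^{-a}\alpha(s)$. It follows by differentiation that sums, compositions, and inverses of such functions have orders $\min\{a,b\}$, $ab$, and $1/a$, respectively. Each $\tau_i$ and each member of $\ckp$ has an order, and neither positive constant factors nor applying the tangent change it. Thus $g_i:=g\circ\sigma_i^{-1}$ has some order $a_i$. If $ka_i\ge1$ for both $i$, the derivative of $g_i(s)^k$ is bounded near zero, and so $V=\max_i g_i(V_i)^k$ is locally Lipschitz.

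Now let $V(x)\ge g(2\chi(|u|))^k$, which means $W(x)\ge2\chi(|u|)$. If $x=0$, then $u=0$, and both sides of the desired inequality vanish. Otherwise, let $z$ be a solution from $x$ under the constant input $u$. For small $t\ge0$ we have $W(z(t))>\chi(|u|)$, so \eqref{key} gives
\[
V(z(t))\le\big[\tan\big(\omega\Theta(W(x))-\omega t\big)\big]^k,
\]
with equality at $t=0$. Since $z$ is continuously differentiable and $V$ is locally Lipschitz, the upper right derivative of the left side at $t=0$ is $\dot V(x,u)$. The derivative of the right side there is $-k\omega V(x)^{1-1/k}(1+V(x)^{2/k})$, which proves the inequality.
\end{proof}

\section{CONCLUSION}\label{con}
We gave an elementary proof that two subsystems with FxT-ISS Lyapunov functions form a FxT-ISS interconnection under the classical small-gain condition. The proof adds the times that the Lyapunov functions need to reach zero. It requires no power-type structure of the gains, and it yields the settling-time bound $T_1+T_2$, which is optimal in terms of the decay rates alone. Sharper bounds that also use the gains are a natural subject for further study.

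\end{document}
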